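# Coexisting Periods in Impulsive Goodwin's Oscillators of Arbitrary Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** The impulsive Goodwin's oscillator (IGO) is a cascade of $m$ first-order linear blocks under monotone pulse-modulated feedback. For $m>10$, it may have several 1-cycles, that is, periodic solutions with one firing per period. We ask which periods can occur together in one oscillator, and find that the answer is arithmetic. Whatever the order, the rates and the monotone feedback, no firing frequency is a nonnegative integer combination of the others. Conversely, every finite set of frequencies without low-order integer relations is exactly the set of frequencies of the stable 1-cycles of some IGO. Pairs and triples are classified completely: for instance, the periods $3,4,5$ can coexist, while $2,3,5$ cannot. For general finite sets of integer periods, deciding coexistence is NP-hard. Finally, as $m\to\infty$, the supremum of the ratios of two coexisting periods is asymptotic to $0.4235\ldots\sqrt m$, and the distance from a fixed integer $n\ge2$ to the attainable ratios is $(1-n^{-2})^{m/2+O(\log m)}$.

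## 1 Introduction

Many hormones are secreted in short bursts whose timing and size depend on a concentration further down a reaction chain. Repeated drug doses adjusted to a measured effect follow the same pattern. The impulsive Goodwin's oscillator (IGO) [2] describes such loops by a linear cascade closed by a pulse-modulated feedback. A higher output makes the next pulse smaller and the pause after it longer. The basic rhythm of the model is the *1-cycle*, in which equal pulses are fired at equal intervals.

The third-order IGO has exactly one 1-cycle [2]. Proskurnikov, Runvik and Medvedev [1] proved that a 1-cycle exists for cascades of any order $m$ and is unique for $m\le10$. They also gave an example of order eleven with three 1-cycles, all unstable. Later design results place a single 1-cycle at a prescribed period or within a prescribed output corridor [3–5].

Once uniqueness is lost, one may ask *which rhythms can belong to the same oscillator*. We know of no earlier work on this question. A long cascade resembles a delay, and delayed feedback is known to support many coexisting periodic solutions [6,7]. Since the modulation functions are arbitrary apart from their monotonicity, one might expect every finite set of periods to be attainable. This is not the case.

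First, we prove selection rules that hold in every order (Theorem 1). In particular, no firing frequency is a harmonic of another, or a sum of harmonics of the others.

Second, we show that every obstruction comes from an integer relation of low order between the frequencies. In the absence of such relations, a finite set is the set of periods of the stable 1-cycles of some IGO (Theorem 2). We decide every pair and every triple of periods (Theorem 3), and prove that the problem for arbitrary finite sets of integers is NP-hard (Theorem 4).

Third, we determine asymptotically how far apart two coexisting periods can be in order $m$, and how close their ratio can come to a given integer (Theorem 5).

Section 2 recalls the model and Section 3 states the problems. The results are collected in Section 4 and proved in Section 5. Section 6 gives an oscillator with stable 1-cycles of periods $3$, $4$ and $5$. Two technical arguments are deferred to the appendices.

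## Notation

The symbol $\triangleq$ introduces a definition, and $\mathbb N_0\triangleq\{0,1,\ldots\}$. A *multiple* of $T$ is an element of $T\mathbb Z$. We write $\operatorname{dist}(t,X)$ for the distance from a number $t$ to a set $X$, which is infinite if $X$ is empty.

## 2 The impulsive Goodwin's oscillator

Let $m\ge2$. Between the firing times $t_n$, the state of IGO($m$) obeys

$$\dot x_1=-a_1x_1,\qquad \dot x_i=g_{i-1}x_{i-1}-a_ix_i\quad(2\le i\le m),\qquad y=x_m, \tag{1}$$

where all $a_i,g_i$ are positive. We write this as $\dot x=Ax$, $y=Cx$, and put $B\triangleq(1,0,\ldots,0)^\top$. The feedback is

$$x(t_n^+)=x(t_n^-)+F(y(t_n))B,\qquad t_{n+1}=t_n+\Phi(y(t_n)). \tag{2}$$

Throughout, $\Phi$ and $F$ are continuous on $[0,\infty)$ and bounded above and below by positive constants. The function $\Phi$ is non-decreasing and $F$ is non-increasing.

The 1-cycles are the positive fixed points of the return map $Q(x)=e^{\Phi(Cx)A}(x+F(Cx)B)$. By [1, Theorem 1], they correspond bijectively to the roots of the equation of periods

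$$y=F(y)\,r(\Phi(y)),\qquad r(T)\triangleq C(e^{-TA}-I)^{-1}B. \tag{3}$$

The period of such a cycle is $T=\Phi(y)$, and its fixed point is $x=F(y)(e^{-TA}-I)^{-1}B$. We call the cycle *stable* or *unstable* if the Jacobian $Q'(x)$ exists and its spectral radius is, respectively, less or greater than one. See [8] for the relation to orbital stability.

Let $h(t)\triangleq Ce^{tA}B$ for $t\ge0$, and $h(t)\triangleq0$ for $t<0$. Expanding the inverse in (3) gives

$$r(T)=\sum_{t\in T\mathbb Z}h(t). \tag{4}$$

Up to the factor $\bar g\triangleq g_1\cdots g_{m-1}$, the function $h$ is the convolution of the functions $e^{-a_it}\mathbf 1_{t\ge0}$. Hence it is log-concave. It is also positive and analytic on $(0,\infty)$, and vanishes at $0$ and at $\infty$. Therefore there is a *peak time* $\mu>0$ such that $h$ increases strictly on $[0,\mu]$ and $h'<0$ on $(\mu,\infty)$.

## 3 Problem formulation: coexisting periods

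Let $N\ge2$ and $0<T_1<\dots<T_N$, and denote the firing frequencies by $f_j\triangleq1/T_j$. The set $\{T_1,\ldots,T_N\}$ is *realizable in order $m$* if some IGO($m$) has 1-cycles with these periods, possibly among others. It is *realizable* if this holds for some $m$. Both properties are preserved by a change of the time unit and by passing to subsets.

**Problem A.** *Which finite sets of periods are realizable?*

Let $\mathcal R_m$ be the set of $\rho>1$ such that $\{1,\rho\}$ is realizable in order $m$. By [1], this set is empty for $m\le10$.

**Problem B.** *How far does $\mathcal R_m$ extend, and how wide are its gaps, as $m$ grows?*

## 4 Main Results

### Problem A: Realizable sets

**Theorem 1.** *Let $\{T_1,\ldots,T_N\}$ be realizable.*

1. *No frequency has the form $f_i=\sum_{j\ne i}n_jf_j$ with $n_j\in\mathbb N_0$.*
2. *If all the periods are integers, then $N\le T_1$.*

**Theorem 2.** *Each of the following conditions implies that $\{T_1,\ldots,T_N\}$ is realizable in all sufficiently large orders.*

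1. *There is no nonzero $n\in\mathbb Z^N$ with $\sum_jn_jf_j=0$ and $\max_j|n_j|f_j\le2N^{3/2}f_1$.*
2. *$T_N<2T_1$.*
3. *The periods are pairwise coprime integers and $N\le T_1$.*

*Moreover, if a set is realizable in order $m$, then some IGO($m$) with $F\equiv1$ has stable 1-cycles with these periods, and all its other 1-cycles are unstable.*

Thus, in the cone $f_1>\dots>f_N>0$, the non-realizable frequency vectors lie in a locally finite union of hyperplanes. For $N\le3$, they can be listed.

**Theorem 3.**

1. *A pair is realizable if and only if $T_2/T_1$ is not an integer.*
2. *A triple of integers is realizable if and only if, for some positive integers $u,v,w$,*
$$T_1=u\gcd(T_1,T_2)+v\gcd(T_2,T_3)+w\gcd(T_3,T_1). \tag{5}$$
3. *A triple whose ratios are not all rational is realizable if and only if neither of the following holds:*
$$f_1=kf_2+lf_3\ \text{ for some } k,l\in\mathbb N_0;\qquad kf_2=lf_3\le f_1\ \text{ for some integers } k,l\ge1. \tag{6}$$

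A triple with rational ratios reduces to statement 2 by scaling, so all triples are covered. Unless P = NP, this classification has no efficiently checkable extension to all $N$.

**Theorem 4.** *It is NP-hard to decide whether a finite set of positive integers, given in binary, is realizable.*

### Problem B: The ratio of two periods

The function

$$\Theta(w)\triangleq\sum_{j\in\mathbb Z}e^{-(j+1/2)^2w^2/2},\qquad w>0,$$

decreases strictly from $\infty$ to $0$. Define $\kappa=0.4235\ldots$ by $\Theta(1/\kappa)=1$.

**Theorem 5.**

1. *$\sup\mathcal R_m=(\kappa+o(1))\sqrt m$ as $m\to\infty$.*
2. *Let $n\ge2$ be an integer and $\gamma\triangleq(1-n^{-2})^{(m-1)/2}$. Then $\operatorname{dist}(n,\mathcal R_m)\ge\gamma/(4m)$ for every $m$. For all sufficiently large $m$, depending on $n$, one also has $\operatorname{dist}(n,\mathcal R_m)\le\gamma$.*

### Discussion

By Theorem 5, a large period ratio $\rho$ needs a cascade of at least $(\kappa^{-2}-o(1))\rho^2$ blocks, where $\kappa^{-2}\approx5.58$. Approaching the forbidden ratio $2$ within $\varepsilon$ needs only of the order of $\log(1/\varepsilon)$ blocks.

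The existence theorem of [1] extends to positive linear parts that are not cascades. Theorem 1 does not: for general positive systems, only the ban on harmonics survives (Remark 1). The ban on sums of frequencies comes from the single peak of $h$.

Several arithmetic ingredients are classical. The integrality step in the proof of Theorem 1 is the usual argument for the disjointness of Beatty sequences. Conditions (5) and (6) are of the same kind as the disjointness criteria of Skolem [9] and Morikawa (see [10]). Appendix A proves a quantitative Kronecker theorem of a known type by the usual positive-kernel method; see [11] for such results. Appendix B uses Gödel's construction of pairwise coprime integers. The contribution here is to show that conditions of this kind govern the multistability of the IGO.

## 5 Proofs and Auxiliary Results

### 5.1 Lemmas and proofs of Theorems 1–4

We first eliminate the feedback from the problem.

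**Lemma 1.** *For a given cascade (1), modulation functions producing 1-cycles of periods $T_1<\dots<T_N$ exist if and only if*

$$r(T_1)<r(T_2)<\dots<r(T_N). \tag{7}$$

*In this case, one can take $F\equiv1$ and make these cycles stable and all other 1-cycles unstable.*

*Proof.* Let $y_j$ be a root of (3) with $\Phi(y_j)=T_j$. Since $\Phi$ is non-decreasing, $y_1<\dots<y_N$. The function $y/F(y)$ increases strictly, and $r(T_j)=y_j/F(y_j)$. This proves (7).

Conversely, assume (7). Put $F\equiv1$ and $y_j\triangleq r(T_j)$, and fix $z_j\in(y_j,y_{j+1})$ for $j<N$. For small $\varepsilon>0$, let $\Phi$ rise linearly from $T_j$ to $T_{j+1}$ on $[z_j-\varepsilon,z_j+\varepsilon]$, and let it be constant between and outside these ramps. The only root of (3) on the closed plateau $\{\Phi=T_j\}$ is $y_j$. It lies in the interior of the plateau, so the Jacobian there is $e^{T_jA}$ and the cycle is stable.

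Any other root lies strictly inside a ramp. Let $T\in[T_1,T_N]$ be its period and $x=(e^{-TA}-I)^{-1}B$. Then $Q'(x)=e^{TA}+\Phi'AxC$, and

$$\det(zI-Q'(x))=\det(zI-e^{TA})-\Phi'\,P_T(z),\qquad P_T(z)\triangleq C\operatorname{adj}(zI-e^{TA})Ax.$$

The polynomial $P_T$ depends continuously on $T$, and it is never the zero polynomial. Indeed, the Laurent coefficients of $P_T(z)/\det(zI-e^{TA})$ at infinity are $Ce^{iTA}Ax=\sum_{k>i}h'(kT)$, which are negative for large $i$. As $\varepsilon\to0$, the slopes $\Phi'$ tend to infinity. So does the largest modulus of a coefficient of the characteristic polynomial, uniformly in $T\in[T_1,T_N]$. Hence the spectral radius exceeds one for small $\varepsilon$. □

The *cell* of $T$ is the interval $[\alpha,\beta]$, where $\alpha$ is the largest multiple of $T$ not exceeding $\mu$, and $\beta=\alpha+T$. Thus $\alpha\le\mu<\beta$.

**Lemma 2.**

(a) *If $T<T'$ and the cell of $T$ is contained in the cell of $T'$, then $r(T)>r(T')$.*

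(b) *Assume (7), and let $[\alpha_j,\beta_j]$ be the cell of $T_j$. For each $j\ge2$, the open interval $(\alpha_1,\beta_1)$ contains a multiple $p_j$ of $T_j$. The points $p_2,\ldots,p_N$ are distinct.*

(c) *If, in addition, $T_{j+1}-T_j\ge T_1$ for all $j<N$, then each $p_i$ is either smaller than all $p_j$ with $j>i$, or larger than all of them.*

*Proof.* (a) Let the cells be $[\alpha,\beta]\subset[\alpha',\beta']$. For $k\in\mathbb N_0$,

$$h(\alpha'-kT')\le h(\alpha-kT),\qquad h(\beta'+kT')\le h(\beta+kT),$$

and the second inequality is strict for $k\ge1$. Summing and using (4) proves the claim.

(b) By (a), none of the $N$ cells contains another. So, for $j\ge2$, either $\alpha_1<\alpha_j\le\mu$ or $\mu<\beta_j<\beta_1$. Let $p_j$ be this endpoint. If $p_i=p_j$ with $i\ne j$, then both points are left endpoints or both are right endpoints, according to their position relative to $\mu$. The two cells would then be nested.

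(c) Let $p_i\le\mu$, and suppose that $p_j<p_i$ for some $j>i$. Both points are then left endpoints, and

$$\beta_j=p_j+T_j>p_i-T_1+T_j\ge p_i+T_i=\beta_i.$$

The cells are nested, which is impossible. The case $p_i>\mu$ is symmetric. □

The next lemma is a partial converse of (b).

**Lemma 3.** *Suppose that there are multiples $p_j\in T_j\mathbb Z$ with*

$$p_1<p_2<\dots<p_N<p_1+T_1. \tag{8}$$

*Then $\{T_1,\ldots,T_N\}$ is realizable in all sufficiently large orders. For $N\le3$, condition (8) is also necessary for realizability.*

*Proof.* The multiples $s_j\triangleq-p_j$ satisfy $s_1-T_1<s_N<\dots<s_1$. By Dirichlet's approximation theorem, there are arbitrarily large numbers that are arbitrarily close to a multiple of every $T_j$. Adding these multiples to the $s_j$ preserves the strict inequalities, so we may assume $s_1>T_1$.

Fix $\tau\in(s_1-T_1,s_N)$. Then $\tau>0$, it is not a multiple of any $T_j$, and $s_j$ is the first multiple of $T_j$ after $\tau$. Since $s_j$ decreases strictly with $j$, we can fix $a>0$ so large that the numbers

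$$r_j\triangleq\frac{e^{-a(s_j-\tau)}}{1-e^{-aT_j}}$$

increase strictly with $j$.

Take $a_i=g_i=(m-1)/\tau$ for $i<m$, and $a_m=a$. Then

$$h(t)=\mathbb E\big[e^{-a(t-X)}\mathbf 1_{X<t}\big],$$

where $X$ has the gamma distribution with shape $m-1$ and mean $\tau$. As $m\to\infty$, one has $X\to\tau$ in probability and $\mathbb Ee^{aX}\to e^{a\tau}$. Hence $h(t)\to e^{-a(t-\tau)}\mathbf 1_{t>\tau}$ for $t\ne\tau$, and $h(t)\le2e^{-a(t-\tau)}$ for large $m$. Dominated convergence in (4) gives $r(T_j)\to r_j$. So (7) holds for large $m$, and Lemma 1 applies.

For $N\le3$, Lemmas 1 and 2(b) yield (8) with $p_1=\alpha_1$, unless $N=3$ and $p_3<p_2$. In that case, use the multiples $-\beta_1,-p_2,-p_3$. □

Below we use the Chinese remainder theorem in its general form. For integers $o_j$ and $T_j$, the congruences $t\equiv-o_j\pmod{T_j}$ have a common solution if and only if $\gcd(T_i,T_j)$ divides $o_i-o_j$ for all $i,j$.

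#### Proof of Theorem 1

In a relation $f_i=\sum_{j\ne i}n_jf_j$ with $n_j\in\mathbb N_0$, only frequencies smaller than $f_i$ can occur. After passing to a subset, we may therefore assume $i=1$. Take the points $p_j\in(\alpha_1,\beta_1)$ of Lemma 2(b). Then

$$f_1\alpha_1<\sum_{j\ge2}n_jf_jp_j<f_1\beta_1.$$

The outer terms are consecutive integers, and the middle term is an integer because each $f_jp_j$ is. This is a contradiction.

If the periods are integers, then $p_2,\ldots,p_N$ are distinct integers in $(\alpha_1,\beta_1)$. This interval contains $T_1-1$ integers, so $N\le T_1$. □

#### Proof of Theorem 2

We verify (8) in each case. Under condition 1, Appendix A provides a real $t$ such that

$$\operatorname{dist}\Big(t+\frac{(j-1)T_1}{N},\,T_j\mathbb Z\Big)<\frac{T_1}{2N},\qquad j=1,\ldots,N. \tag{9}$$

The nearest multiples satisfy (8). Under condition 2, take $p_j=T_j$. Under condition 3, solve $t\equiv-(j-1)\pmod{T_j}$ for all $j$ and take $p_j=t+j-1$. The last assertion of the theorem is part of Lemma 1. □

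#### Proof of Theorem 3

By Lemma 3, realizability is equivalent to (8) here.

*Statement 1.* For $N=2$, condition (8) says that some multiple of $T_2$ is not a multiple of $T_1$.

*Statement 2.* If (8) holds, then $p_2-p_1$, $p_3-p_2$ and $p_1+T_1-p_3$ are positive multiples of the three greatest common divisors in (5), and their sum is $T_1$. Conversely, given (5), put

$$o_1=0,\qquad o_2=u\gcd(T_1,T_2),\qquad o_3=o_2+v\gcd(T_2,T_3)=T_1-w\gcd(T_3,T_1).$$

The congruences $t\equiv-o_j\pmod{T_j}$ are compatible, and $p_j=t+o_j$ satisfy (8).

*Statement 3.* The first relation in (6) is excluded by Theorem 1. Under the second, $T_2$ and $T_3$ are multiples of $1/(kf_2)\ge T_1$. Distinct points $p_2,p_3$ then differ by at least $T_1$, so (8) fails.

Conversely, suppose that (8) fails. By Theorem 2, the lattice of integer relations between $f_1,f_2,f_3$ is nontrivial. Its rank is one, because the ratios are not all rational. Choose its generator $n$ so that either $n_1<0$, or $n_1=0<n_3$. By Kronecker's theorem, the line $t\mapsto(f_1t,f_2t,f_3t)$ is dense, modulo $\mathbb Z^3$, in $\{\theta:n\cdot\theta\in\mathbb Z\}$.

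Consider the nonzero linear form $\ell(s)\triangleq n_2f_2s_2+n_3f_3s_3$ on the open triangle $0<s_2<s_3<T_1$. Suppose that $\ell(s)$ is an integer at some point of the triangle. Then the line comes arbitrarily close to $(0,-f_2s_2,-f_3s_3)$ modulo $\mathbb Z^3$. So $t$, $t+s_2$ and $t+s_3$ can be made arbitrarily close to multiples of $T_1$, $T_2$ and $T_3$, which gives (8).

Hence the image of the triangle is an open interval without integers. The values of $\ell$ at the vertices are $0$, $-n_1$ and $n_3f_3/f_1$. By the choice of sign, they all lie in $[0,1]$. If $n_1=-1$, then $f_1=n_2f_2+n_3f_3$ with $0\le n_3f_3\le f_1$, so $n_2,n_3\ge0$. If $n_1=0$, then $-n_2f_2=n_3f_3\in(0,f_1]$. These are the two relations in (6). □

#### Proof of Theorem 4

By Appendix B, the following problem is NP-hard. Given integers $q,q_0,\ldots,q_s\ge2$, with $s\ge1$, such that $q,q+2,q_0,\ldots,q_s$ are pairwise coprime, decide whether

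$$q=w_0q_0+\dots+w_sq_s\quad\text{for some positive integers } w_i. \tag{10}$$

Put $N\triangleq s+3$, $P\triangleq q(q+2)q_0\cdots q_s$, and $q_{-1}=q_{s+1}\triangleq q$. Define

$$T_1\triangleq q+2,\qquad T_j\triangleq q_{j-3}\,q_{j-2}\,(1+jN!P)^j\quad(2\le j\le N).$$

These integers are computable in polynomial time. Since $q_{j-3}q_{j-2}\le P$, they satisfy $T_{j+1}>2T_j$. The numbers $1+jN!P$ are coprime to $P$ and to each other, because a common prime divisor of two of them would divide $N!P$. Consequently,

$$\gcd(T_j,T_{j+1})=q_{j-2}\quad(2\le j<N),\qquad\gcd(T_2,T_N)=q,$$

and all other pairs of periods are coprime.

Suppose that (10) holds. Put $o_1=0$, $o_2=1$, and $o_{j+1}=o_j+w_{j-2}q_{j-2}$ for $2\le j<N$. Then $o_N=q+1<T_1$. The congruences $t\equiv-o_j\pmod{T_j}$ are compatible, and $p_j=t+o_j$ satisfy (8). The set is therefore realizable.

Conversely, suppose that the set is realizable, and apply Lemma 2. The points $p_2$ and $p_N$ differ by a nonzero multiple of $q$, and lie in an open interval of length $q+2$ with integer endpoints. So they are the first and the last integer of this interval, in some order. In particular, $p_N$ is either the largest or the smallest of $p_2,\ldots,p_N$. By Lemma 2(c), the sequence $p_2,\ldots,p_N$ is then strictly monotone. The numbers $|p_{j+1}-p_j|$ are positive multiples of $q_{j-2}$ with sum $q$, which is (10). □

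**Remark 1.** Suppose that (1) is replaced by an arbitrary Hurwitz and Metzler matrix $A$ with nonnegative $B,C$. *Then a finite set of periods is attainable if and only if none of them is a multiple of another.* The proof of the criterion (7) is unchanged. Since $h\ge0$, formula (4) gives $r(nT)\le r(T)$, so the condition is necessary. For sufficiency, put $\eta(t)\triangleq te^{1-t}$, which equals $1$ at $t=1$ and is smaller elsewhere. The function $h(t)=\sum_{j=1}^Nj\,\eta(t/T_j)^k$ is the impulse response of $N$ parallel cascades. By dominated convergence, $r(T_i)\to i$ as $k\to\infty$, so (7) holds for large $k$.

### 5.2 Lemma and proof of Theorem 5

Throughout this subsection, $k\triangleq m-1$.

**Lemma 4.** *A pair that is realizable in order $m$ is realizable by a cascade of order $m$ with equal rates $a_i$.*

*Proof.* Writing the convolution as an integral over the standard simplex $\Delta\subset\mathbb R^m$ gives the Hermite–Genocchi formula [12]:

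$$h(t)=\bar g\int_\Delta t^ke^{-t(w_1a_1+\dots+w_ma_m)}\,dw.$$

The integrand is proportional to the impulse response of a cascade with equal rates. The difference $r(T_2)-r(T_1)$ is linear in $h$. If it is positive for $h$, then it is positive for some $w\in\Delta$. Now apply Lemma 1. □

#### Proof of Theorem 5, statement 1

By Lemma 4 and scaling, it suffices to consider $h(t)=(t/k)^ke^{k-t}$. Here $\mu=k$, $h(\mu)=1$, and $J\triangleq\int h\sim\sqrt{2\pi k}$. We need three facts.

First, $h(k+s\sqrt k)\to e^{-s^2/2}$ locally uniformly in $s$, and

$$h(k+s\sqrt k)\le e^{-s^2/(2+2|s|)}. \tag{11}$$

The bound follows from $\log(1+z)-z\le-z^2/(2+2|z|)$ for $z>-1$.

Second, the sets $\{h>y\}$, $0<y<1$, are intervals. The number of multiples of $T$ in an interval of length $L$ differs from $L/T$ by at most one. Integrating over $y$ gives

$$|r(T)-J/T|\le1. \tag{12}$$

Third, Poisson summation and Jacobi's triple product give, with $\nu=e^{-2\pi^2/w^2}$,

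$$\sum_{j\in\mathbb Z}e^{-(s+jw)^2/2}=\frac{\sqrt{2\pi}}w\prod_{i\ge1}(1-\nu^{2i})\Big(1+2\nu^{2i-1}\cos\frac{2\pi s}w+\nu^{4i-2}\Big)\ge\Theta(w). \tag{13}$$

The inequality holds because every factor is positive and is smallest at $s=w/2$.

*Lower bound.* Fix $0<u<\kappa$, and put $T'=k$ and $T=k/(\lfloor u\sqrt k\rfloor+\frac12)$. The multiples of $T$ are the points $k+(j+\frac12)T$, $j\in\mathbb Z$, and $T/\sqrt k\to1/u$. By (11) and dominated convergence, $r(T)\to\Theta(1/u)<1$. On the other hand, $r(T')\ge1$. Hence $\lfloor u\sqrt k\rfloor+\frac12\in\mathcal R_m$ for large $m$.

*Upper bound.* Fix $u>\kappa$. Suppose that, for infinitely many $k$, there are $T,T'$ with $T'\ge u\sqrt k\,T$ and $r(T)<r(T')$.

If $T'\ge k+T$, then the cell of $T'$ is $[0,T']$ and contains the cell of $T$, contrary to Lemma 2(a). Therefore $(u\sqrt k-1)T<k$. Along a subsequence, $T/\sqrt k\to w\in[0,1/u]$. By (12),

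$$\frac JT-1\le r(T)<r(T')\le1+\frac{J}{u\sqrt k\,T}. \tag{14}$$

If $w=0$, then $J/T\to\infty$ and (14) fails for large $k$.

If $w>0$, the right-hand side of (14) tends to $1$. Let $\alpha$ be the left endpoint of the cell of $T$, and pass to a further subsequence along which $(\alpha-k)/\sqrt k$ converges. Fatou's lemma and (13) give $\liminf r(T)\ge\Theta(w)>\Theta(1/\kappa)=1$. This again contradicts (14). □

#### Proof of Theorem 5, statement 2

We now take $T_1=1$ and $h(t)=t^ke^{-at}$ with $a>0$.

*Lower bound.* Let $\rho>1$ and $r(\rho)>r(1)$. Then $a<k$, since otherwise $h$ decreases on $[1,\infty)$. By the inequality between the arithmetic and geometric means,

$$\frac{h(jn-1)+h(jn+1)}2\ge\big(1-(jn)^{-2}\big)^{k/2}h(jn)\ge\gamma\,h(jn),\qquad j\ge1.$$

The integers $jn\pm1$ are not multiples of $n$, and each of them occurs at most twice as $j$ varies. Summing over $j$ gives

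$$r(1)\ge(1+\gamma)\,r(n). \tag{15}$$

Next, $r'(T)/r(T)=k/T-a\,\mathbb EY$, where $Y$ takes the values $j=1,2,\ldots$ with probabilities proportional to $j^ke^{-aTj}$. For $j\ge j_0\triangleq\lceil2k/(aT)\rceil$, the ratio of consecutive probabilities is at most $e^{k/j-aT}\le e^{-aT/2}$. Comparison with a geometric distribution yields

$$\mathbb EY\le j_0+\frac1{e^{aT/2}-1}\le1+\frac{2k+2}{aT}.$$

Hence $|r'(T)/r(T)|\le a+(k+2)/T\le2m$ for $T\ge1$. Together with (15), this gives

$$1+\gamma<\frac{r(\rho)}{r(n)}\le e^{2m|\rho-n|}.$$

Since $\log(1+\gamma)\ge\gamma/2$, we obtain $|\rho-n|>\gamma/(4m)$. By Lemma 4, this holds for every $\rho\in\mathcal R_m$.

*Upper bound.* Choose $a=\frac k2\log\frac{n+1}{n-1}$. Then $h(n\pm1)=\gamma h(n)$. Log-concavity gives $h(n\pm j)\le\gamma^jh(n)$ for $j\ge1$, so

$$r(1)\le h(n)\Big(1+\frac{2\gamma}{1-\gamma}\Big).$$

Since $\frac12\log\frac{n+1}{n-1}>\frac1n$, there is $c=c(n)>0$ such that $h'/h\le-ck$ on $[n-\gamma,n]$ for large $k$. Therefore

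$$r(n-\gamma)\ge h(n-\gamma)\ge h(n)(1+ck\gamma)>r(1)$$

for large $k$, and $n-\gamma\in\mathcal R_m$. □

## 6 An example of the IGO with three stable 1-cycles

The triple $\{3,4,5\}$ satisfies (5) with $u=v=w=1$, and a moderate order suffices to realize it. Take $m=16$ and $a_1=\dots=a_{16}=13/4$, and choose $\bar g$ so that

$$h(t)=(t/5)^{15}e^{-13(t-5)/4}.$$

The rounded values of $h$ at the relevant integers are as follows.

| $t$ | 3 | 4 | 5 | 6 | 8 | 9 | 10 | 12 |
|---|---|---|---|---|---|---|---|---|
| $h(t)$ | 0.3127 | 0.9074 | 1 | 0.5974 | 0.0672 | 0.0152 | 0.0029 | 0.0001 |

The integers $t\ge15$ contribute less than $10^{-6}$ in total. By (4),

$$r(3)\approx0.925,\qquad r(4)\approx0.975,\qquad r(5)\approx1.003.$$

Let $F\equiv1$. Let $\Phi$ equal $3$ on $[0,0.94]$, $4$ on $[0.96,0.98]$ and $5$ on $[0.99,\infty)$, and let it be linear in between. Each of the three values of $r$ lies inside the corresponding plateau. This IGO(16) therefore has stable 1-cycles of periods $3$, $4$ and $5$.

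In contrast, no IGO of any order has 1-cycles of periods $2$, $3$ and $5$, although any two of these periods can coexist. The frequencies $1$, $\sqrt2$ and $1+\sqrt2$ behave in the same way.

## 7 Conclusions

Beyond order ten, an IGO can have several stable 1-cycles, but their periods are subject to arithmetic restrictions that no choice of rates or monotone feedback removes. Finite sets of frequencies without low-order integer relations always occur, while harmonics and sums of harmonics never do. The remaining cases have been decided for pairs and triples, and the general decision problem is NP-hard. For pairs, we have also found the asymptotic range of attainable ratios and the exponential rate at which the gaps at the integers close. We have not classified all resonant sets of four or more periods, or estimated the order needed to realize more than two given periods.

## Appendix A. Proof of inequalities (9)

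Assume condition 1 of Theorem 2, and put

$$\theta_j(t)\triangleq f_j\Big(t+\frac{(j-1)T_1}N\Big),\qquad\varepsilon_j\triangleq\frac{f_j}{2Nf_1}\le\frac14,\qquad L_j\triangleq\Big\lfloor\frac{2N^{3/2}f_1}{f_j}\Big\rfloor+1.$$

We need a $t$ with $\operatorname{dist}(\theta_j(t),\mathbb Z)<\varepsilon_j$ for all $j$. Consider the Fejér–Korovkin kernels

$$K_j(\theta)\triangleq\Big|\sum_{l=1}^{L_j-1}b_le^{2\pi\mathrm il\theta}\Big|^2,\qquad b_l=\sin\frac{\pi l}{L_j}.$$

The identity $b_{l-1}+b_{l+1}=2b_l\cos(\pi/L_j)$, with $b_0=b_{L_j}=0$, gives $\sum b_lb_{l+1}=\cos(\pi/L_j)\sum b_l^2$. Equivalently,

$$\int_0^1K_j(\theta)\sin^2\pi\theta\,d\theta=\sin^2\frac\pi{2L_j}\int_0^1K_j(\theta)\,d\theta.$$

Since $L_j\varepsilon_j>\sqrt N$, one has

$$\frac{\sin(\pi/(2L_j))}{\sin\pi\varepsilon_j}\le\frac\pi{4L_j\varepsilon_j}<\frac1{\sqrt N}.$$

Hence the trigonometric polynomial

$$W(\theta_1,\ldots,\theta_N)\triangleq\Big(1-\sum_{j=1}^N\frac{\sin^2\pi\theta_j}{\sin^2\pi\varepsilon_j}\Big)\prod_{j=1}^NK_j(\theta_j)$$

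has a positive constant term. Its degree in $\theta_j$ is at most $L_j-1\le2N^{3/2}f_1/f_j$. By condition 1, each nonconstant term has a nonzero frequency in $t$ after the substitution $\theta_j=\theta_j(t)$. The time average of $W(\theta(t))$ therefore equals the constant term, and $W(\theta(t))>0$ for some $t$. The kernels are nonnegative, so at this $t$ one has $\sin^2\pi\theta_j(t)<\sin^2\pi\varepsilon_j$ for every $j$. This is (9). □

## Appendix B. Hardness of problem (10)

The integer knapsack problem asks whether a given integer $S$ is a nonnegative integer combination of given distinct positive integers $c_1,\ldots,c_s$. It is NP-complete [13, Section 15.7]. Replacing $S$ by $S+\sum c_i$, we may require all coefficients to be positive. We may also assume $S>2$.

Put $c_0\triangleq0$ and $K\triangleq2S+1$. The integers

$$c_i-c_j\quad(0\le j<i\le s),\qquad S-Kc_i,\quad c_i(K+2)+2-S\quad(0\le i\le s)$$

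are all nonzero. Let $D$ be $4K$ times the product of their absolute values, and define

$$q_i\triangleq1+(c_i+1)D,\qquad q\triangleq K+(K+S)D.$$

These numbers are computable in polynomial time. Each $q_i$ is coprime to $D$, and

$$q_i-q_j=(c_i-c_j)D,\qquad q-Kq_i=(S-Kc_i)D,$$

$$(c_i+1)(q+2)-(K+S)q_i=c_i(K+2)+2-S.$$

Every prime factor of the right-hand sides divides $D$. So $q_i$ is coprime to $q$, to $q+2$, and to $q_j$ for $j\ne i$. Since $q$ is odd, it is also coprime to $q+2$.

Suppose that (10) holds, and let $V\triangleq\sum_{i=0}^sw_i$. Then $V<q/D<2K<D$ and $V\equiv K\pmod D$, so $V=K$. Substituting this into (10) gives $\sum_{i\ge1}w_ic_i=S$.

Conversely, let $\sum_{i\ge1}w_ic_i=S$ with positive integers $w_i$. Then $w_0\triangleq K-\sum_{i\ge1}w_i\ge K-S$ is positive, and (10) holds. □
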